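# On the Exact Limits of Learning Iterated Dependency Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorial Dependency Grammars (CDG) express repeatable dependencies by iterated types. Rigid CDG have been held to be unlearnable even from dependency structures, and the known learning algorithms therefore impose a "$K$-star revealing" condition. We prove that, for every $k$, the CDG with at most $k$ types per word are incrementally learnable from dependency structures with no such condition.

This is one case of a complete classification. For every type system over a finite inventory of regular constructs, with or without dispersed iteration, we give a necessary and sufficient condition for learnability from dependency structures, and another for learnability from strings. Either the $k$-valued grammars are learnable for every $k$, or not even the rigid ones are. For uniformly specified systems, both conditions are limitedness problems and hence decidable. In particular, we determine which combinations of consecutive, dispersed and choice iteration are learnable.

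**Keywords:** Grammatical inference, Dependency grammar, Iterated types, Incremental learning, Finite thickness, Limitedness.

## 1 Introduction

A class of grammars is *learnable* in the sense of Gold [9] if some algorithm, reading any enumeration of the data generated by a grammar of the class, eventually settles on an equivalent grammar. The data may be strings or structures. The model positive result is Kanazawa's [12]. It concerns classical categorial grammars with at most $k$ types per word, called *$k$-valued*, or *rigid* when $k=1$. They are learnable from function-argument structures and from strings.

For dependency grammars, the natural data are *dependency structures* (DS): graphs on the words of a sentence whose arcs carry names such as "subject" or "modifier". The difficulty comes from the repeatable dependencies, through which a word may govern any number of subordinates [13]. Categorial Dependency Grammars [8] express them by the consecutive iteration $d^*$. Béchet, Dikovsky and Foret [3] added two more constructs. The *choice iteration* $(d_1|\cdots|d_m)^*$ mixes several names in one argument position. The *dispersed iteration* $\{d_1^*,\dots,d_m^*\}$ lets them occur anywhere on one side of the governor.

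Without iteration, Kanazawa's theorem extends to CDG [4]. With iteration, rigid CDG are not learnable from strings or from function-argument structures, and it is stated in [3, 7] that they are not learnable from DS either. This has motivated the *$K$-star revealing* conditions, under which $K$ repetitions must license arbitrarily many. Learnable classes of this kind are known for consecutive iteration [2, 5], for dispersed and choice iteration taken separately [3], and for iterated sequences [6]. Each depends on a threshold and on a particular way of counting repetitions. The combination of dispersed and choice iteration is posed as the next problem in [3].

The usual obstruction to learning is the sequence of rigid grammars
$$x\mapsto[a],\qquad y\mapsto[b],\qquad g\mapsto[S/(a^*b^*)^n].$$
Their languages increase to $g\{x,y\}^*$, which is generated by the rigid grammar $x\mapsto[a]$, $y\mapsto[a]$, $g\mapsto[S/a^*]$. This last grammar merges two names, so the argument fails when the names are visible. We show that no other argument can replace it: **for every $k$, the $k$-valued CDG are incrementally learnable from DS.** The negative statement holds for structures with unnamed arcs, and for the class of all CDG. It is false for rigid CDG and DS as defined in [3].

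We obtain this from a general answer to the question of which iterations can be learned. We allow any finite inventory of regular argument constructs, together with dispersed iteration and with restrictions on how the constructs are combined. We prove the following for these type systems.

- Either one fixed algorithm incrementally learns the $k$-valued grammars from DS for every $k$, or no learner identifies even the rigid ones. A finiteness condition on the types separates the two cases (Theorem 1).
- A stronger form of the condition characterizes learnability from strings (Theorem 2).
- If the system only restricts which optional constructs may stand in a row, both conditions are decidable. The one for strings is the finite power property of certain regular languages, and the one for DS is a relative version of it (Theorem 3).
- For dispersed and choice iteration, the conditions reduce to a test on pairs of names (Theorem 4).

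Several ingredients are classical. Finite thickness is due to Angluin [1], and the passage to bounded unions follows Wright [18], Shinohara [16] and Kanazawa [12]. Our algorithm is a closure algorithm, as in learning with one-sided error [15]. Decidability rests on Hashiguchi's limitedness theorem [10], which extends the solution of the finite power problem (see Simon [17]). We add three things: thickness need only be finite inside each type; this local condition is also necessary; and it reduces to limitedness.

Section 2 defines the grammars and type systems, and Section 3 recalls the learning notions. Sections 4 and 5 treat learning from DS and from strings. Section 6 gives the decision procedure and applies it. The proofs of the four theorems are in the Appendix.

## 2 Categorial Dependency Grammars and Type Systems

### 2.1 Categorial Dependency Grammars

We use the grammars of [3, 8], described through the structures which their proofs construct. A *name* is a local dependency name or an anchor. The axiom $S$ is a name which is never used as an argument. Each valency name $v$ gives two positive valencies $\nwarrow v,\nearrow v$ and two negative valencies $\swarrow v,\searrow v$.

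A *potential* is a string of valencies. We write potentials in the standard order of [3], which is compatible with $\nwarrow\,<\,\searrow\,<\,\swarrow\,<\,\nearrow$. This convention only excludes dependencies from a word to itself.

**Definition 1.** A *flat type* is an expression $[\alpha\backslash h/\beta]^P$, where $h$ is a name (the *head*), $\alpha$ and $\beta$ are strings of names, and $P$ is a potential. A *dependency structure* is obtained by giving a flat type to each word of a sentence and drawing arcs as follows.

1. The local arcs form a projective tree whose root has head $S$. A word of type $[\alpha\backslash h/\beta]^P$ has an incoming arc named $h$, unless it is the root. The names of its left and right outgoing arcs, in surface order, spell $\alpha$ and $\beta$.
2. For each $v$, the concatenation of all the potentials is well bracketed for the pair $(\swarrow v,\nwarrow v)$ and for the pair $(\nearrow v,\searrow v)$. Each matched pair gives a discontinuous arc named $v$, from the positive valency to the negative one.

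The flat type of a word occurrence can be read off the arcs. It is called the *vicinity* of that occurrence. We write $V(D)$ for the set of pairs (word, vicinity) of a DS $D$.

**Definition 2.** A *type* is an expression $[L_1\backslash h/L_2]^P$, where $L_1,L_2$ are regular sets of strings of names. Its *instances* are the flat types $[\alpha\backslash h/\beta]^P$ with $\alpha\in L_1$ and $\beta\in L_2$. A *grammar* $G$ is a finite set of *entries* $g\mapsto t$, where $g$ is a word and $t$ a type. It is *$k$-valued* if each word has at most $k$ entries.

Let $T(G)$ be the set of pairs $(g,u)$ such that $u$ is an instance of a type of $g$. Then
$$\Delta(G)=\{D: V(D)\subseteq T(G)\},$$
and $L(G)$ is the set of sentences of these DS.

For the types of [3], this agrees with the calculi given there, whose iteration rules consume exactly the argument strings of the instances. We identify a type with its set of instances, and we omit empty argument strings and potentials. A grammar is *projective* if all its potentials are empty.

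### 2.2 Type Systems

Fix a finite set $\mathbf C_0$ of names and a finite *inventory* $\mathcal I$ of nonempty regular languages over $\mathbf C_0$, called *constructs*. A construct is *optional* if it contains the empty string $\varepsilon$. Examples are $d^*$, the choice iteration $A^*$ for $A\subseteq\mathbf C_0$, the iterated sequence $(de)^*$ and the optional argument $\{\varepsilon,d\}$. An *atom* is a construct or an arbitrary name.

**Definition 3.** A *pattern* $p=(X_1\cdots X_n)_E$ consists of a sequence of $n\ge0$ atoms and a set $E\subseteq\mathbf C_0$ of *dispersed* names. Its language $L(p)$ is obtained by inserting any number of names of $E$, anywhere, into the strings of the product $X_1\cdots X_n$.

The *skeleton* of $p$ is the sequence of its names and non-optional constructs. The skeleton cuts the remaining atoms into *runs*, which are possibly empty sequences of optional constructs. We write $p'\sqsubseteq p$ if $p'$ results from $p$ by deleting optional constructs.

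Clearly $p'\sqsubseteq p$ implies $L(p')\subseteq L(p)$. For sequences of atoms $r,r'$ we have
$$L((rr')_E)=L(r_E)\,L(r'_E).\tag{1}$$
If $v\in L(p)$, then the skeleton of $p$ has at most $|v|$ atoms, each of which is a construct or a name occurring in $v$. Hence:

> **(F)** The patterns whose languages contain a given string have only finitely many skeletons.

**Definition 4.** A *type system* is a decidable set $\mathcal T$ of patterns, called *admissible*, which is downward closed under $\sqsubseteq$ and contains $\alpha_\emptyset$ for every string of names $\alpha$. A type is *admissible* if both its sides are given by admissible patterns. $\mathcal G_k(\mathcal T)$ is the class of $k$-valued grammars with admissible types.

For instance, the original CDG use the constructs $d^*$ with $E=\emptyset$. The choice iteration CDG use the constructs $A^*$ with $E=\emptyset$. The dispersed iteration CDG use no constructs and arbitrary $E$.

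## 3 Incremental Learning

A *training sequence* $\sigma$ for $G$ is an enumeration, possibly with repetitions, of $\Delta(G)$, or of $L(G)$ when learning from strings. Its first $i$ elements form $\sigma[i]$. An algorithm $\mathcal A$ *learns* a class if, on every training sequence for every grammar $G$ of the class, the hypotheses $\mathcal A(\sigma[i])$ are eventually one fixed grammar generating the same data as $G$.

**Definition 5** (cf. [3]). An algorithm which learns a class from DS does so *incrementally* if, for every target $G$ and training sequence $\sigma$, its hypotheses $H_i=\mathcal A(\sigma[i])$ are

1. *monotonic*: $T(H_i)\subseteq T(H_{i+1})$;
2. *faithful*: $\Delta(H_i)\subseteq\Delta(G)$;
3. *expansive*: $\sigma[i]\subseteq\Delta(H_i)$.

We do not require the hypotheses of an incremental algorithm to be $k$-valued, since this is impossible already for rigid CDG. After seeing the argument strings $a$ and $b$ for one word, a faithful learner must stay inside both $a^*b^*$ and $b^*a^*$, and no single pattern containing $a$ and $b$ does so. When all the hypotheses belong to the class being learned, we say that the class is *properly* learnable.

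A class of languages has a *limit point* if it contains a strictly increasing infinite chain together with its union. It has *finite elasticity* if there are no infinite sequences of data $x_0,x_1,\dots$ and of languages $L_1,L_2,\dots$ in the class such that $x_0,\dots,x_{n-1}\in L_n$ and $x_n\notin L_n$ for all $n\ge 1$. We use two standard facts.

- A class with a limit point is not learnable, whatever the hypotheses, even by a non-computable learner [9, 12].
- An effectively enumerable class of grammars with uniformly decidable membership is properly learnable if its languages have finite elasticity [14, 18].

## 4 Learning from Dependency Structures

**Definition 6.** Let $Y$ be a set of strings of names. A type system $\mathcal T$ is *thin on $Y$* if, for every string $v$, the set of traces
$$\{L(p)\cap Y:\ p\in\mathcal T,\ v\in L(p)\}$$
is finite. It is *thin* if it is thin on the set of all strings. It is *locally thin* if it is thin on $L(p)$ for every $p\in\mathcal T$.

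Thinness is Angluin's finite thickness. The original CDG are not thin, because all the languages $(a^*b^*)^n$ contain $\varepsilon$. However, a fixed pattern of that system allows only boundedly many alternations of $a$ and $b$, so these languages leave finitely many traces on it.

**Definition 7.** Let $U$ be a set of flat types. A *$k$-cover* of $U$ is a set of at most $k$ admissible types whose union contains $U$. For finite $U$, let $\|U\|$ be the total length of the argument strings in $U$. A $k$-cover of $U$ is *small* if each of its types has an instance in $U$ and each of its patterns has at most $\|U\|$ atoms.

The algorithm in Fig. 1 accepts exactly the generalizations on which all covers of the observed vicinities agree.

```
Algorithm COV(k)   (cover and intersect)
Input:  σ[i] = D_1, ..., D_i.
Output: a grammar H.

H := ∅;  U_g := ∅ for every word g
for j = 1, ..., i
    for every (g, u) in V(D_j):  add u to U_g
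    if V(D_j) is not included in T(H) then
        for every word g seen so far
            list the small k-covers of U_g
            H(g) := the intersection of their unions,
                    written as a finite set of types
return H
```

**Fig. 1.** Inference algorithm $\mathbf{COV}^{(k)}$ for a type system $\mathcal T$

For instance, take the original CDG with $k=2$, and suppose that a word has been seen with the vicinities $[S]$, $[S/d]$ and $[S/dd]$. Two of them must be instances of one type, which therefore contains $d^*$. The algorithm infers $[S/d^*]$. Thus the pigeonhole principle does the work of the threshold $K$.

**Theorem 1.** *For every type system $\mathcal T$, the following are equivalent.*

1. *$\mathcal T$ is locally thin.*
2. *For every $k$, $\mathbf{COV}^{(k)}$ incrementally learns $\mathcal G_k(\mathcal T)$ from DS.*
3. *For every $k$, $\mathcal G_k(\mathcal T)$ is properly learnable from DS.*
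4. *The DS-languages of the rigid grammars $\mathcal G_1(\mathcal T)$ have no limit point.*

No bound is assumed on the length of the types or of their potentials. Nor do we assume that every instance of a type occurs in some generated DS.

## 5 Learning from Strings

A *signature* $\Sigma$ consists of finite sets of words, names and valency names. Let $\mathcal G_{k,b}(\mathcal T,\Sigma)$ consist of the grammars of $\mathcal G_k(\mathcal T)$ whose words, heads and valency names belong to $\Sigma$, and whose potentials each contain at most $b$ negative valencies. The value $b=1$ suffices for dependency trees, where a word has at most one governor. The number of positive valencies is not bounded.

**Theorem 2.** *For every type system $\mathcal T$, the following are equivalent.*

1. *$\mathcal T$ is thin.*
2. *For all $k$, $b$ and $\Sigma$, the class $\mathcal G_{k,b}(\mathcal T,\Sigma)$ is properly learnable from strings.*
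3. *For every $\Sigma$, the string languages of $\mathcal G_{1,1}(\mathcal T,\Sigma)$ have no limit point.*

So there are exactly three kinds of type systems: those learnable from strings, those learnable from DS only, and those learnable from neither. The kind is already determined by the rigid grammars.

## 6 Deciding Learnability

### 6.1 Uniform Systems

**Definition 8.** A *format* is a pair $(E,R)$, where $E\subseteq\mathbf C_0$ and $R$ is a nonempty set of runs closed under taking subsequences. A pattern *has this format* if its dispersed set is $E$ and all its runs belong to $R$. A *uniform* type system consists of all the patterns of finitely many formats, at least one of which has $E=\emptyset$.

By Higman's theorem [11], every such $R$ is regular. We take it to be given by a finite automaton. The three systems at the end of Section 2 are uniform.

**Definition 9.** Let $\mathcal T$ be uniform, and let $(E,R)$ be one of its formats.

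1. A nonempty set $\Gamma$ of optional constructs is *free* in this format if every sequence over $\Gamma$ belongs to $R$. The language $B=\bigcup_{X\in\Gamma}L(X_E)$ is then a *base* of $\mathcal T$.
2. The language $E^*$ is a *zone* of $\mathcal T$. So is $L(X_E)$ for each construct $X$ such that $X_E$ is admissible.

We write $F$ for the set of all factors of strings in the zones of $\mathcal T$.

Thus the powers of a base describe what a long run can produce, and a zone describes what a single construct can produce. Every base contains $\varepsilon$, so its powers increase.

**Theorem 3.** *Let $\mathcal T$ be a uniform type system.*

1. *$\mathcal T$ is locally thin if and only if, for every base $B$, there is an $n$ with $B^*\cap F\subseteq B^n$.*
2. *$\mathcal T$ is thin if and only if, for every base $B$, there is an $n$ with $B^*=B^n$.*

*Both properties are decidable, given automata for the constructs and the formats.*

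For instance, take unrestricted runs and no dispersed names.

- The inventory $\{a^*,(ab)^*\}$ is learnable from DS, since $B^*\cap F\subseteq B^2$ for every base.
- Adding $b^*$ makes it unlearnable, since $(ab)^n\in F$ needs $2n$ factors from the base $a^*\cup b^*$.
- The inventory consisting of $a^*$ and the optional argument $\{\varepsilon,a\}$ is unlearnable too.

### 6.2 Dispersed and Choice Iteration Together

Suppose now that every construct has the form $A^*$, with $\emptyset\ne A\subseteq\mathbf C_0$. This covers all mixtures of consecutive, choice and dispersed iteration.

**Definition 10.** Two names $a,b$ *alternate* in a uniform system if some format $(E,R)$ has a free set $\{A^*,A'^*\}$ with
$$a\in A\setminus(A'\cup E),\qquad b\in A'\setminus(A\cup E).$$
They *mix* if some zone contains $\{a,b\}^*$.

**Theorem 4.** *Such a system is thin if and only if no two names alternate. It is locally thin if and only if no two names both alternate and mix. If two names do both, then even its rigid projective grammars are not learnable from DS.*

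With Theorems 1 and 2 this gives the following table, for $|\mathbf C_0|\ge2$. "Yes" holds for every $k$, and "no" holds already for $k=1$.

| Iterations allowed | From DS | From strings |
|---|---|---|
| Consecutive (original CDG) | yes, incrementally | no |
| Dispersed | yes, incrementally | yes |
| Choice | no | no |
| Consecutive and dispersed | no | no |
| All three, with runs of length at most a fixed $m$ | yes, incrementally | yes |

In the first row, distinct names alternate but never mix. In the second and last rows there are no free sets. In the other two rows, distinct names both alternate and mix. Every grammar using dispersed and choice iteration falls under the last row for some $m$ and $k$. The noun and verb types proposed in the conclusion of [3] have $m=1$.

*Remark 1.* In the three positive rows, $\mathbf{COV}^{(k)}$ need not know $\mathbf C_0$. Removing the unobserved names from all iterations of a cover gives a smaller admissible cover, so the algorithm can work with the names seen so far.

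Its hypotheses also stay within the usual formalisms. In a product of automata for such patterns, all simple cycles are loops, labelled by intersections of the iterated sets. So the hypotheses can be written as choice iteration CDG, and in the first row as original CDG.

**Corollary 1.** *For every $k$, the $k$-valued original CDG are learnable from DS, both properly and incrementally. Adding to this class a single $k$-valued grammar with dispersed or choice iteration makes it unlearnable, unless the DS-language of that grammar is already generated in the class.*

*Proof.* The first assertion is the first row of the table, with Remark 1. For the second, let $G$ be the added grammar. By (1), each of its patterns is equivalent to a product of names and iterations $A^*$. Form $G_n$ by replacing each $\{a_1,\dots,a_s\}^*$ with $(a_1^*\cdots a_s^*)^n$. These are $k$-valued original CDG. A DS has finitely many vicinities, so the sets $\Delta(G_n)$ increase to $\Delta(G)$. If none of them equals $\Delta(G)$, we have a limit point. $\square$

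## 7 Conclusion

Iterated types do not in themselves prevent the learning of $k$-valued dependency grammars from treebanks. In a uniform system, learning fails exactly when the output of one construct can be imitated by runs of optional constructs, but only by runs of unbounded length. This can be decided from the description of the system. In all other cases the closure algorithm learns incrementally, with no revealing condition.

Two questions remain. Our algorithm enumerates covers and is not efficient, unlike the algorithms of [3], so it would be useful to know which locally thin systems admit a polynomial-time learner. Also, for general inventories our necessity proofs use discontinuous dependencies. Theorem 4 avoids them for learning dispersed and choice iteration from DS, but we have not characterized the projective case for arbitrary constructs.

## APPENDIX

We use Higman's theorem [11] in two standard forms. Every infinite sequence of $m$-tuples of strings over a finite alphabet has an infinite subsequence which is componentwise nondecreasing in the subsequence order. Every set of strings over a finite alphabet which is closed under taking subsequences is regular.

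### Proof of Theorem 1

For a set $U$ of flat types which has a $k$-cover, let $\mathrm{cl}(U)$ be the intersection of the unions of all its $k$-covers.

**Lemma 1.** *If $U$ is finite, then $\mathrm{cl}(U)$ is the intersection of the unions of its small $k$-covers. It is a finite union of types, computable from $U$.*

*Proof.* Take a $k$-cover, and discard its types which have no instance in $U$. For each remaining type and each of its instances in $U$, fix a way of matching the two argument strings to the two patterns. Delete every optional construct which receives $\varepsilon$ in all these matchings.

The resulting types are admissible, are contained in the original ones, and still cover $U$. Every remaining atom receives at least one letter in some matching, so each pattern has at most $\|U\|$ atoms. This proves the first assertion.

In a small cover, the heads, the potentials and the names used as atoms all occur in $U$. So there are finitely many small covers, and they can be listed because $\mathcal T$ is decidable. Finally, two types with the same head and potential intersect in a type, and all other pairs of types are disjoint. $\square$

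**Lemma 2.** *Let $\mathcal T$ be locally thin, and let $U$ be any subset of a finite union of admissible types. For every $k\ge0$, there is a finite $U_0\subseteq U$ such that every $k$-cover of $U_0$ covers $U$.*

*Proof.* Let $Y$ be the union of the pattern languages of the given types. A trace on a finite union is determined by the traces on its members, so $\mathcal T$ is thin on $Y$. The trace of a type on $U$ is determined by its head, its potential and the traces of its two patterns on $Y$. Hence, for each $u\in U$, the admissible types containing $u$ have finitely many traces on $U$.

We argue by induction on $k$, for all $U$ at once. If $U$ is empty, take $U_0=\emptyset$. Otherwise choose $u\in U$. For $k=0$, take $U_0=\{u\}$, which has no $0$-cover.

For $k>0$, let $Z_1,\dots,Z_s$ be the traces on $U$ of the admissible types containing $u$. The induction hypothesis for $k-1$ gives a finite set $U_j\subseteq U\setminus Z_j$ for each $j$. Put
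$$U_0=\{u\}\cup U_1\cup\dots\cup U_s.$$
A $k$-cover of $U_0$ has a type containing $u$, with some trace $Z_j$. This type is disjoint from $U_j$, so the other types form a $(k-1)$-cover of $U_j$. They therefore cover $U\setminus Z_j$, and the whole cover contains $U$. $\square$

**Lemma 3.** *If $\mathcal T$ is not thin on $Y$, there are admissible patterns $p_1\sqsubseteq p_2\sqsubseteq\cdots$ such that the sets $L(p_n)\cap Y$ increase strictly and $\bigcup_nL(p_n)$ is regular.*

*Proof.* Take infinitely many admissible patterns which contain one string and have distinct traces on $Y$. By (F), we may assume that they have the same skeleton $X_1\cdots X_m$ and the same dispersed set $E$. Higman's theorem, applied to their tuples of runs, gives a chain $p_1\sqsubseteq p_2\sqsubseteq\cdots$. Its traces are distinct, so they increase strictly.

For $0\le j\le m$, let $R_j$ be the set of all subsequences of the $j$-th runs of the $p_n$. It is regular. Since the patterns form a chain, the atom sequences of the patterns lying below some $p_n$ are exactly those in
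$$R_0X_1R_1\cdots X_mR_m.$$
We obtain $\bigcup_nL(p_n)$ from this regular set by substituting its language for each construct and shuffling with $E^*$. Both operations preserve regularity. $\square$

The next construction uses discontinuous dependencies to intersect a pattern with a regular language. Let $M$ be a deterministic finite automaton over a set of names, with initial state $q_0$. Its states serve as new valency names, and $\#q$ abbreviates the anchor $\#(\searrow q)$. Let $c$ be a new name. For an admissible pattern $p$ which does not use these new names, define $G_M(p)$ by
$$
\begin{aligned}
g&\mapsto[c/L(p)]^{\nearrow q_0},\\
e_q&\mapsto[\#q]^{\searrow q}&&\text{for each state }q,\\
\tau&\mapsto[\#q\backslash d]^{\nearrow q'}&&\text{for each transition }\tau=(q,d,q'),\\
f_q&\mapsto[c\ \#q\backslash S]&&\text{for each final state }q.
\end{aligned}
$$
This grammar is rigid, its types are admissible, and each potential has at most one negative valency.

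**Lemma 4.** *There are structures $D_w$, for $w\in L(M)$, which do not depend on $p$ and have pairwise distinct sentences $x_w$, such that*
$$\Delta(G_M(p))=\{D_w: w\in L(p)\cap L(M)\}.$$

*Proof.* The root must be some $f_q$, and its left subordinates must be $g$ and $e_q$. The subordinates of $g$ are transitions $\tau_i=(s_i,d_i,s_i')$, for $1\le i\le n$, with $w=d_1\cdots d_n\in L(p)$. Each $\tau_i$ has the single local subordinate $e_{s_i}$. So the sentence is
$$g\;e_{s_1}\tau_1\cdots e_{s_n}\tau_n\;e_qf_q,$$
and its potentials concatenate to
$$\nearrow q_0\ \searrow s_1\ \nearrow s_1'\ \cdots\ \searrow s_n\ \nearrow s_n'\ \searrow q.$$
Opening and closing valencies alternate. Reading from the left, we see that the string is well bracketed for every name if and only if each closing valency has the same name as its predecessor. This says that $\tau_1\cdots\tau_n$ is the run of $M$ on $w$ and that it ends in the final state $q$. The sentence and all its arcs are then determined by $w$, and the sentence determines $w$. $\square$

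We now prove the theorem.

**(1) ⇒ (2).** Let $G\in\mathcal G_k(\mathcal T)$ be the target. The types of a word $g$ in $G$ always form a $k$-cover of $U_g$.

After every step of the algorithm, the union of the types in $H(g)$ is $\mathrm{cl}(U_g)$. If $H$ is recomputed, this is Lemma 1. Otherwise the new vicinities already lie in every previous cover, so the covers do not change.

As $U_g$ grows, it has fewer covers, so the algorithm is monotonic. It is faithful because $T(H)\subseteq T(G)$. It is expansive because $U_g\subseteq\mathrm{cl}(U_g)$.

For each of the finitely many words $g$ of $G$, apply Lemma 2 to the set of all vicinities of $g$ in $\Delta(G)$. At some step, all the resulting finite sets have been observed. From then on, $V(D)\subseteq T(H)$ for every $D\in\Delta(G)$. Hence $H$ is never recomputed again, and $\Delta(H)=\Delta(G)$.

**(2) ⇒ (3).** Effectively enumerate the grammars $G_1,G_2,\dots$ of $\mathcal G_k(\mathcal T)$, and also all DS. Membership of a DS in $\Delta(G)$ is decidable. At step $i$, return the first $G_j$ with $j\le i$ which agrees with $\mathbf{COV}^{(k)}(\sigma[i])$ on the first $i$ structures of the enumeration, or $G_1$ if there is none. The hypotheses of $\mathbf{COV}^{(k)}$ stabilize on a correct grammar. So these outputs stabilize on the first $G_j$ which has the target's DS-language.

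**(3) ⇒ (4).** A learnable class has no limit point.

**(4) ⇒ (1).** Suppose that $\mathcal T$ is not thin on $Y=L(p_0)$, where $p_0$ is admissible. Take $p_1,p_2,\dots$ from Lemma 3, and let $M$ accept the regular language $Y\cap\bigcup_{n\ge1}L(p_n)$. All these patterns together use finitely many names, so the new names of $G_M$ can be chosen once for all of them. By Lemma 4, the sets
$$\Delta(G_M(p_n))=\{D_w: w\in L(p_n)\cap Y\},\qquad n\ge1,$$
increase strictly, and their union is $\Delta(G_M(p_0))$. This is a limit point of rigid grammars. $\square$

### Proof of Theorem 2

**Lemma 5.** *If $\mathcal T$ is thin, then the string languages of $\mathcal G_{k,b}(\mathcal T,\Sigma)$ have finite elasticity and uniformly decidable membership.*

*Proof.* On a sentence of length $\ell$, a DS generated in this class has $\ell-1$ local arcs and at most $b\ell$ discontinuous arcs, all named in $\Sigma$. So each sentence has finitely many possible DS. They can be listed, which decides membership.

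We identify entries which have the same word and the same instances. By thinness, each pair (word, vicinity) is an instance of only finitely many admissible entries.

Suppose that sentences $x_0,x_1,\dots$ and grammars $G_1,G_2,\dots$ violate finite elasticity. We show by induction on $j$ that infinitely many $G_n$ have $j$ entries in common. This is trivial for $j=0$.

Let $H$ be a set of $j$ entries contained in $G_n$ for all $n$ in an infinite set $J$, and fix $n\in J$. Then $x_n\notin L(H)$, because $x_n\notin L(G_n)$. For each $n'\in J$ with $n'>n$, the grammar $G_{n'}$ generates a DS on $x_n$. This DS has a pair (word, vicinity) outside $T(H)$, which is an instance of an entry of $G_{n'}\setminus H$. There are finitely many possibilities for the pair, and so for the entry. Hence infinitely many $G_{n'}$ share one more entry.

This is impossible once $j$ exceeds $k$ times the number of words in $\Sigma$. $\square$

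The class is effectively enumerable, so Lemma 5 gives **(1) ⇒ (2)**. A learnable class has no limit point, which gives **(2) ⇒ (3)**.

**(3) ⇒ (1).** Suppose that $\mathcal T$ is not thin. Apply Lemma 3 to the set of all strings, and let $M$ accept $\bigcup_nL(p_n)$. By Lemma 4, the string languages of the grammars $G_M(p_n)$ increase strictly to $\{x_w:w\in L(M)\}$. Take two new names $h_q,h'_q$ for each state $q$. The union is then generated by the rigid flat grammar
$$g\mapsto[S/h_{q_0}],\qquad e_q\mapsto[h_q/h'_q],\qquad (q,d,q')\mapsto[h'_q/h_{q'}],\qquad f_q\mapsto[h'_q].$$
All these grammars belong to $\mathcal G_{1,1}(\mathcal T,\Sigma)$ for one signature $\Sigma$. So that class has a limit point. $\square$

### Proof of Theorem 3

Say that a base $B$ is *limited on* $Y$ if $B^*\cap Y\subseteq B^n$ for some $n$.

**Lemma 6.** *Let $Y$ be closed under taking factors. If every base is limited on $Y$, then $\mathcal T$ is thin on $Y$.*

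*Proof.* There are finitely many formats and bases. So we can choose $n\ge1$ with the following two properties.

- $B^*\cap Y\subseteq B^n$ for every base $B$.
- If a nonempty set $\Gamma$ of optional constructs is not free in a format $(E,R)$, then some sequence of length $n$ over $\Gamma$ lies outside $R$.

Both properties persist when $n$ increases, the second because $R$ is closed under subsequences. Put $N_0=0$ and $N_s=n(N_{s-1}+1)$. Fix a format $(E,R)$. We prove the following claim by induction on $s$.

> If $r\in R$ uses at most $s$ distinct constructs and $w\in L(r_E)\cap Y$, then $w\in L(r'_E)$ for some subsequence $r'$ of $r$ of length at most $N_s$.

The claim is trivial when $r$ is empty. Otherwise let $\Gamma$ be the set of constructs of $r$.

Suppose first that every sequence of length $n$ over $\Gamma$ is a subsequence of $r$. All these sequences then belong to $R$, so $\Gamma$ is free. Let $B$ be its base. By (1), $w\in B^*\cap Y\subseteq B^n$. So $w\in L((X_1\cdots X_n)_E)$ for some $X_1,\dots,X_n\in\Gamma$, and we take $r'=X_1\cdots X_n$.

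Suppose next that some sequence $X_1\cdots X_n$ over $\Gamma$ is not a subsequence of $r$. Matching it greedily from the left gives
$$r=r_1X_1r_2\cdots X_{j-1}r_j,\qquad j\le n,$$
where $X_i$ does not occur in $r_i$. Factor $w$ accordingly, using (1). The factors belong to $Y$. Each $r_i$ belongs to $R$ and uses at most $s-1$ constructs. Shortening each $r_i$ by the induction hypothesis leaves at most $n(N_{s-1}+1)$ atoms. This proves the claim.

Put $N=N_{|\mathcal I|}$, and apply the claim to each run of an admissible pattern $p$. It shows that $L(p)\cap Y$ is the union of the sets $L(p')\cap Y$, taken over the patterns $p'\sqsubseteq p$ whose runs have length at most $N$. As $p$ ranges over the admissible patterns containing a fixed string, (F) shows that these $p'$ range over one finite set. So there are finitely many such unions. $\square$

**Lemma 7.** *If every base is limited on $F$, then $\mathcal T$ is locally thin.*

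*Proof.* Let $Y_m$ be the set of products of $m$ pieces, each of which is a string of $F$ or a single name. It is closed under taking factors, because $F$ is and $\varepsilon\in F$. For a name $a$ we have $L(a_E)=E^*aE^*$. So, by (1), the language of each admissible pattern is contained in some $Y_m$. By Lemma 6, it suffices to show that every base $B$ is limited on $Y_m$.

Let $B^*\cap F\subseteq B^n$ with $n\ge1$, and let $w\in B^*\cap Y_m$. Write $w$ as a product of nonempty strings of $B$. At most $m-1$ of these cross a boundary between pieces. The others form at most $m$ consecutive groups, each lying inside one piece. The product of a group is either in $B^*\cap F$ or a single name of $B$, so it belongs to $B^n$. Hence $w\in B^{m(n+1)}$. $\square$

**Lemma 8.** *If some base is not limited on $F$, then $\mathcal T$ is not locally thin. If some base is not limited on the set of all strings, then $\mathcal T$ is not thin.*

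*Proof.* Let $B$ be the base of a free set $\{X_1,\dots,X_s\}$ in a format $(E,R)$. For strings of names $u,v$ and $j\ge1$, the pattern
$$p_j=\big(u\,(X_1\cdots X_s)^j\,v\big)_E$$
is admissible and contains $uv$. We claim that
$$w\in B^j\ \Longrightarrow\ uwv\in L(p_j)\ \Longrightarrow\ w\in B^{sj}.\tag{2}$$
The first implication holds because the $X_i$ are optional.

For the second, use (1) to write $uwv=u'w'v'$ with $u'\in L(u_E)$, $w'\in B^{sj}$ and $v'\in L(v_E)$. Since $|u'|\ge|u|$ and $|v'|\ge|v|$, we have $u'=ux$, $v'=yv$ and $w=xw'y$ for some $x,y$. Counting the letters outside $E$ shows that $x,y\in E^*$. As $E^*B=B=BE^*$, we get $w\in B^{sj}$.

Suppose that $B$ is not limited on $F$, and choose $w_n\in(B^*\cap F)\setminus B^n$ for every $n$. Each $w_n$ labels a path between two useful states of an automaton for some zone. Infinitely many of them use the same zone $Z$ and the same two states. So there are fixed strings $u,v$ with $uw_nv\in Z$ for infinitely many $n$.

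By (2), each of these strings $uw_nv$ belongs to some $L(p_j)$, but no single $L(p_j)$ contains them all. The increasing traces $L(p_j)\cap Z$ therefore take infinitely many values. Since $Z$ is the language of an admissible pattern, $\mathcal T$ is not locally thin.

If $B^*\ne B^n$ for all $n$, take $u=v=\varepsilon$. By (2), the languages $L(p_j)$ take infinitely many values, so $\mathcal T$ is not thin. $\square$

Lemmas 7 and 8 give part 1 of the theorem. Lemmas 6 and 8 give part 2.

For decidability we use Hashiguchi's theorem [10]: given a nondeterministic finite automaton with transition weights in $\{0,1\}$, it is decidable whether there is an $n$ such that every accepted string has an accepting run of weight at most $n$.

Freeness is an inclusion of regular languages, so automata for all the bases and for $F$ can be computed. From an automaton for $B$, build one for $B^*$ which charges $1$ on the first letter of each nonempty factor. The least weight of a string is then the least number of factors from $B$ needed to write it. Applying Hashiguchi's theorem to this automaton decides the condition in part 2. Applying it to the product with an unweighted automaton for $F$ decides the condition in part 1. $\square$

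### Proof of Theorem 4

Here every zone has the form $Z^*$ with $Z\subseteq\mathbf C_0$, and $F$ is the union of the zones. The base of a free set $\Gamma$ in a format $(E,R)$ is
$$B=\bigcup_{A^*\in\Gamma}(A\cup E)^*.$$

Let $Z\subseteq\mathbf C_0$ contain no two alternating names. Nonempty subsets of $\Gamma$ are free. So the sets $(A\cup E)\cap Z$, for $A^*\in\Gamma$, form a chain, since two incomparable ones would supply two alternating names in $Z$. Every letter of a string in $B^*\cap Z^*$ lies in the largest of these sets. Hence $B^*\cap Z^*\subseteq B$. By Theorem 3, this proves both sufficiency assertions: take $Z=\mathbf C_0$ for thinness, and let $Z^*$ range over the zones for local thinness.

Conversely, let $a,b$ alternate through the free set $\{A^*,A'^*\}$ of a format $(E,R)$, and let $B$ be its base. No string of $B$ contains both $a$ and $b$. So $(ab)^n\in B^*\setminus B^{2n-1}$ for $n\ge1$, and the system is not thin. If $a$ and $b$ also mix, these strings belong to $F$, and the system is not locally thin.

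In the latter case, consider the rigid projective grammars
$$x\mapsto[a],\qquad y\mapsto[b],\qquad g\mapsto[S/L(p)].$$
Their DS correspond to the strings of $L(p)\cap\{a,b\}^*$. For the admissible pattern $p=((A^*A'^*)^n)_E$, this set is $(a^*b^*)^n$. For the pattern of a zone in which $a$ and $b$ mix, it is $\{a,b\}^*$. So these grammars have a limit point. $\square$
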